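# Worst Client versus Worst Mixture: The Price of Local Mixup in Distributionally Robust Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust federated learning rests on one fact: a model that is good for the worst client is good for every mixture of clients. DRFLM (Wu et al., 2022) adds mixup inside each client. The mixup loss is quadratic in the data distribution, so this fact is no longer automatic, and it is unclear what the DRFLM objective says about mixtures.

In this paper, we determine how much of the guarantee survives. Under any Beta mixing law, it survives exactly if and only if the loss is a convex quadratic in the sample. Under midpoint mixing, the exact losses are the cumulant generating functions of infinitely divisible laws. For every even convex regression loss with an affine head, it survives after dividing residuals by 2, with no assumption on the clients. The constant is optimal, and it becomes 3 for vector labels. For binary cross-entropy, the price has order $\sqrt{1+\alpha}/\rho$ under $\mathrm{Beta}(\alpha,\alpha)$ mixing, where $\rho$ is the smallest local label frequency. Local label smoothing removes the dependence on local label skew.

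## 1 Introduction

Federated learning trains one model on data held by several clients. To cope with heterogeneous clients, agnostic federated learning (Mohri et al., 2019) and DRFA (Deng et al., 2020) minimize the risk on the worst mixture of client distributions. Risk is linear in the distribution, so the worst mixture is a single client, and the objective can be evaluated locally.

Wu et al. (2022) observe that this objective is sensitive to noisy clients. Their method, DRFLM, applies mixup (Zhang et al., 2018) within each client and then takes the worst combination of the resulting losses. A learner holding all the data would proceed in the opposite order, forming a mixture first and applying mixup to it. Wu et al. leave such cross-client mixup as future work. It requires combining samples from different owners, which federated learning is designed to avoid.

We ask whether the order matters: **after mixup, is the worst client still the worst mixture?** The question has two parts: (1) *exactness*, that is, for which losses the two objectives coincide; and (2) *approximation*, that is, how much is lost otherwise.

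The closest known results need assumptions that we avoid. FedMix (Yoon et al., 2021) approximates cross-client mixup by a Taylor expansion for small mixing weights, using shared data averages. Inequalities of Raşa type (Komisarski and Rajba, 2018; 2019) give an exact comparison when the distributions are stochastically ordered, or satisfy a related convolution condition.

Our analysis has three parts.

1. We characterize the losses for which local mixup is exact (Theorem 1). Squared loss with an affine head is one of them, so there cross-client mixup leaves the robust objective unchanged.
2. We prove a Raşa-type inequality for arbitrary distributions and all even convex functions, with the optimal dilation for each mixing weight (Lemma 1). It gives a sharp guarantee for the model trained by DRFLM (Theorem 2) and is our main technical result.
3. We determine the price of local mixup in logistic regression up to absolute constants, and give a local objective that tolerates label skew (Theorem 3).

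The paper is theoretical. Its results compare training objectives and their minimizers, and make no claim about test error.

## 2 Framework

### 2.1 Notation

A sample is a point $z=(x,y)\in\mathbb R^m$. Here $x$ is the input or, as in Wu et al. (2022), its embedding under an arbitrary shared encoder. A *federation* is a list $P_1,\dots,P_N$ of finitely supported probability measures, such as the clients' empirical distributions. For $\lambda$ in the probability simplex $\Lambda$, let $P_\lambda=\sum_i\lambda_iP_i$. We write $u_+=\max\{u,0\}$.

Mixup combines two i.i.d. samples, so we may call the larger weight $\gamma$ and the smaller weight $\theta=1-\gamma\in[0,\frac12]$. The weights are independent of the samples. Their law is arbitrary, subject to $\Pr(\theta>0)>0$. Every Beta law has $0<\theta<\frac12$ almost surely. *Midpoint mixing* means $\theta=\frac12$.

### 2.2 Optimization Objective

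For a model $w$ with loss $f(w;z)$, the mixup risk of a distribution $P$ is
$$M(P)=\mathbb E f(w;\gamma Z+\theta Z'),\qquad Z,Z'\overset{\text{i.i.d.}}{\sim}P .$$
The DRFLM objective and its cross-client counterpart are
$$F_{\rm loc}(w)=\max_{\lambda\in\Lambda}\sum_i\lambda_iM(P_i)=\max_iM(P_i),\qquad F_{\rm cross}(w)=\max_{\lambda\in\Lambda}M(P_\lambda).$$
Clearly $F_{\rm loc}\le F_{\rm cross}$. We study the reverse inequality.

In regression, the loss is $\psi(y-h_w(x))$, where $h_w$ is the prediction head. We then display $\psi$ as a superscript and write $\psi_c(u)=\psi(u/c)$.

## 3 Theoretical Analysis

### 3.1 Theoretical Motivation

We begin with an example in which local mixup hides a label outlier.

**Example 1.** Take midpoint mixing, an affine head and $\psi(u)=(|u|-1)_+$. The residual of client 1 is $3$ with probability $\varepsilon$ and $-1$ otherwise. The residual of client 2 is always $1$. Then
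$$F_{\rm loc}=2\varepsilon^2,\qquad F_{\rm cross}\ge\varepsilon/2 .$$
Indeed, within client 1 an outlier and an ordinary sample average to $1$, which costs nothing. Across clients they average to $2$, which costs $1$. This happens with probability $\varepsilon/2$ when $\lambda=(\frac12,\frac12)$.

We draw two lessons. (1) The ratio of the objectives can be unbounded even for a convex loss. (2) The uncontrolled residuals here are only twice the tolerated size. Theorem 2 shows that no federation is worse in this second sense.

### 3.2 Exactness Guarantee

Fix a model, of any architecture, and regard its loss as a function $f(z)$ of the sample.

**Theorem 1 (When local mixup is exact).** *Let $f:\mathbb R^m\to\mathbb R$ be continuous and unbounded above. The following are equivalent.*

*(a) $F_{\rm loc}=F_{\rm cross}$ for every federation of two clients.*

*(b) $M(P_\lambda)\le\sum_i\lambda_iM(P_i)$ for every federation and every $\lambda$.*

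*(c) If $\Pr(0<\theta<\frac12)>0$, then $f$ is a convex polynomial of degree at most two. Otherwise, $f(z)=f(0)+\log\int e^{\langle z,\xi\rangle}\mu(d\xi)$ for an infinitely divisible probability measure $\mu$ on $\mathbb R^m$.*

The proof, in Appendix B, has two steps.

**Step 1.** Condition (a) says that the quadratic functional $M$ is quasiconvex. Since $M$ is unbounded above, it must be convex.

**Step 2.** Away from midpoint mixing, convexity of $M$ gives a differential inequality whose only solutions on the whole line are quadratics. Midpoint mixing reduces to classical harmonic analysis.

Every function in (c) is convex and real analytic. Hence the squared loss $(y-h(x))^2$, with $h$ continuous, is exact if and only if $h$ is affine, because its zero set must be convex. The absolute and Huber losses are never exact. The loss $\cosh(y-w^\top x)$ is exact for midpoint mixing, but for no Beta law.

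### 3.3 Approximation Guarantee for Regression

From now on, $h_w(x)$ is affine in $x$, while the encoder remains arbitrary. The residual of a mixed sample is then the mixture of the residuals. Without this assumption, two one-point clients on the graph of $h_w$ can have $F_{\rm loc}=0<F_{\rm cross}$.

The key is the following inequality.

**Lemma 1.** *Fix $\theta\in[0,\frac12]$ and $\gamma=1-\theta$. Let $U,U',V,V'$ be independent integrable real random variables, with $U'$ distributed as $U$ and $V'$ as $V$. For every even convex $\psi:\mathbb R\to\mathbb R$,*
$$\mathbb E\psi\Big(\frac{\gamma U+\theta V}{1+2\theta}\Big)+\mathbb E\psi\Big(\frac{\theta U+\gamma V}{1+2\theta}\Big)\le\mathbb E\psi(\gamma U+\theta U')+\mathbb E\psi(\gamma V+\theta V').$$

**Theorem 2 (Sharp price in regression).** *Let $\psi$ be even and convex, and let $C=1+2\operatorname{ess\,sup}\theta\le2$.*

*(a) For every federation, $w$ and $\lambda$, we have $M^{\psi_C}(P_\lambda)\le\sum_i\lambda_iM^\psi(P_i)$. Every minimizer $\hat w$ of $F^\psi_{\rm loc}$ satisfies*
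$$F^{\psi_C}_{\rm cross}(\hat w)\le\inf_wF^\psi_{\rm cross}(w).$$

*(b) If $\psi(u)=|u|^p$ with $p\ge1$, then $F_{\rm cross}\le\mathbb E[(1+2\theta)^p]\,F_{\rm loc}$.*

*(c) Fix $\theta\in(0,\frac12]$, $0<c<1+2\theta$ and $B>0$, and let $\psi(u)=(|u|-1)_+$. There is a two-client problem with a scalar parameter in which every minimizer $\hat w$ of $F^\psi_{\rm loc}$ satisfies $F^{\psi_c}_{\rm cross}(\hat w)>B\inf_wF^\psi_{\rm cross}(w)$.*

The bound does not depend on the number of clients, their sample sizes or their noise. It holds for each $\lambda$, so it also compares FedAvg with local mixup to centralized mixup. For the absolute loss and uniform mixing, (b) shows that DRFLM solves the cross-client problem within a factor $3/2$.

By (c), the dilation cannot be reduced even at the cost of an arbitrarily large multiplicative constant. For vector labels, the optimal dilation is $(1+\theta)/(1-\theta)\le3$; see Appendix C.3.

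### 3.4 Approximation Guarantee for Classification

Let $y\in\{0,1\}$ and $u=h_w(x)$, with the logistic loss
$$f(u,y)=\log(1+e^u)-yu=y\,\ell(u)+(1-y)\,\ell(-u),\qquad \ell(u)=\log(1+e^{-u}).$$
Since $\ell(u)+\ell(-u)\ge|u|$, every soft label $y\in[0,1]$ satisfies
$$f(u,y)\ge\min\{y,1-y\}\,|u|.\tag{1}$$
Call a distribution *$\rho$-balanced* if each label has probability at least $\rho$. Put
$$\bar\theta=\mathbb E\theta,\qquad\kappa=\frac{\mathbb E\theta}{\mathbb E[\theta(1-2\theta)]}\in[1,\infty].$$
For $\mathrm{Beta}(\alpha,\alpha)$, $\kappa$ is within absolute constants of $\sqrt{1+\alpha}$ (Appendix D). For midpoint mixing, $\kappa=\infty$.

We also consider worst-client label smoothing, which involves no mixing of samples:
$$F_{\rm ls}(w)=\max_i\mathbb E_{P_i}f\big(h_w(X),\,(1-\bar\theta)Y+\bar\theta(1-Y)\big).$$

**Theorem 3 (Price in classification).**

*(a) If $\kappa<\infty$ and every client is $\rho$-balanced with $\rho>0$, then $F_{\rm cross}\le(1+6\kappa/\rho)F_{\rm loc}$.*

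*(b) For every mixing law and every $\rho\in[0,\frac12]$, there are three $\rho$-balanced clients and a scalar model for which the unique minimizer $\hat w$ of $F_{\rm loc}$ satisfies*
$$F_{\rm cross}(\hat w)\ge\frac{\kappa}{3200\rho}\inf_wF_{\rm cross}(w).$$
*If $\rho=0$ or $\kappa=\infty$, this means that the ratio can be made arbitrarily large.*

*(c) Always $F_{\rm cross}\le5F_{\rm ls}$. If $\kappa<\infty$ and some mixture $P_{\lambda^*}$ is $\rho_0$-balanced with $\rho_0>0$, then $F_{\rm ls}\le(1+16\kappa/\rho_0)F_{\rm cross}$.*

Parts (a) and (b) show that the worst-case approximation ratio of DRFLM is $\Theta(\kappa/\rho)$. Midpoint mixing admits the largest class of exact losses in Theorem 1, yet here it fails even with perfectly balanced labels.

Part (c) needs only one balanced mixture. Suppose each client holds a single class and both classes occur. Then DRFLM has no finite worst-case ratio, whereas the minimizer of $F_{\rm ls}$ has ratio at most $5(1+32\kappa)$.

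## 4 Related Works

### 4.1 Mixup in Federated and Robust Learning

Yoon et al. (2021) compare local and global mixup empirically and find large gaps on label-skewed data. Yao et al. (2022) mix samples across domains to improve robustness. For linear least squares, the mixup risk is known to be a combination of the ordinary risk and the squared mean residual; see Hanselle et al. (2026). This identity gives the easy direction of Theorem 1 for that loss.

Carratino et al. (2022) relate centralized mixup to label smoothing (Szegedy et al., 2016). Oh and Yun (2023) show that the logistic mixup loss has a finite minimizer, and Appendix D uses a quantitative form of this effect. We know of no earlier distribution-free comparison between the worst-client and worst-mixture mixup objectives.

### 4.2 Inequalities for Sums of Independent Variables

Raşa conjectured, and Mrowiec et al. (2017) proved, that
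$$2\mathbb E\psi(U+V)\le\mathbb E\psi(U+U')+\mathbb E\psi(V+V')$$
for convex $\psi$ and binomial variables with the same number of trials. Komisarski and Rajba (2018) extended this to stochastically ordered laws. In 2019 they showed that it holds for all convex $\psi$ exactly when the distribution functions satisfy $(F-G)*(F-G)\ge0$. They also gave a version for ordered laws that covers unequal weights. Lemma 1 removes every condition on the laws, for even $\psi$, and identifies the necessary dilation.

Naor and Oleszkiewicz (2020) obtain a sharp constant 3 in a related Banach-space inequality. Appendix C.3 adapts their Jensen argument and uses a similar $\ell_\infty$ construction. That argument gives only 3 on the line, where Lemma 1 gives 2.

Two ingredients of Theorem 1 are classical. Nonconvex quasiconvex quadratics were described by Martos (1969) and Ferland (1972), and we prove the one property that we need. The description of conditionally positive kernels of the form $f(z+z')$ belongs to harmonic analysis on semigroups (Berg et al., 1984).

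## 5 Conclusion

We have measured what a distributionally robust learner gives up by mixing only within clients. With an affine head: (1) it gives up nothing under squared loss; (2) it gives up a sharp factor of two in the residual under general even convex losses; and (3) it gives up a factor $\Theta(\kappa/\rho)$ under cross-entropy, where label smoothing is the safer local substitute. Our regression constants are optimal for each fixed mixing weight. The optimal constant for a particular Beta law remains open, as does mixing more than two samples.

# Appendix

Appendix A constructs the examples behind Theorems 2(c) and 3(b). Appendix B proves Theorem 1. Appendix C proves Lemma 1 and the rest of Theorem 2, and extends them to vector labels. Appendix D proves the rest of Theorem 3.

Throughout, for a fixed $\theta\in(0,\frac12]$, we write
$$D=\frac{2\theta}{\gamma}\le2,\qquad T=1+D=\frac{1+\theta}{\gamma}.$$
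Note that $\gamma T-\theta=1$ and $-1\le\theta T-\gamma\le1$.

## A Proofs for Counter-Examples

### A.1 Proof of Theorem 2(c)

Let $h_w(x)=wx$ with $w\in\mathbb R$, and let $0<\varepsilon<1$.

- Client 1 has $(x,y)=(-\varepsilon,T)$ with probability $\varepsilon$, and $(0,-1)$ otherwise. Its residuals are $T+\varepsilon w$ and $-1$.
- Client 2 has the single sample $(2,1)$, with residual $1-2w$.

The function $F^\psi_{\rm loc}$ is continuous and coercive, so it has a minimizer. At $w=0$, only a pair of outliers incurs loss, so $F^\psi_{\rm loc}(0)=D\varepsilon^2$. For $w>0$, client 1 has risk at least $(D+\varepsilon w)\varepsilon^2$. For $w\le0$, client 2 has risk $2|w|$. Thus every minimizer $\hat w$ lies in $[-\varepsilon^2,0]$.

Take $\lambda=(\frac12,\frac12)$. With probability $\varepsilon/4$, the outlier receives weight $\gamma$ and client 2 supplies the other sample. The mixed residual at $\hat w$ is then at least $\gamma T+\theta-\varepsilon^3=1+2\theta-\varepsilon^3$. Hence
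$$F^{\psi_c}_{\rm cross}(\hat w)\ge\frac\varepsilon4\Big(\frac{1+2\theta-\varepsilon^3}{c}-1\Big).$$

At $w=1$, under any mixture, the residual is $T+\varepsilon$ with probability at most $\varepsilon$ and is $-1$ otherwise. Two outliers cost at most $3$, one costs at most $\varepsilon$, and none costs $0$. So $F^\psi_{\rm cross}(1)\le5\varepsilon^2$. Letting $\varepsilon\to0$ proves the claim. ∎

### A.2 Proof of Theorem 3(b)

Again let $h_w(x)=wx$. For client 1, let $x=\pm1$ with equal probability, and let $y$ agree with $\mathbf 1\{x>0\}$ with conditional probability $3/4$. This client is $\frac12$-balanced.

Write $(\tilde x,\tilde y)$ for its mixed sample and put $a=\mathbb E[\gamma^2+\theta^2]\le1$. Both $x$ and $y-\frac12$ are centered, so $\mathbb E\tilde x^2=a$ and $\mathbb E[\tilde x(\tilde y-\frac12)]=a/4$. Its mixup risk is therefore the strictly convex function
$$M_1(w)=\mathbb E\log\big(2\cosh(w\tilde x/2)\big)-\frac{aw}4,\qquad M_1'(w)=\frac12\mathbb E[\tilde x\tanh(w\tilde x/2)]-\frac a4 .$$
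For $|x|\le1$ and $w\ge0$, we have $x^2\tanh(w/2)\le x\tanh(wx/2)\le wx^2/2$. Thus $M_1'(1)\le0\le M_1'(\log3)$. The minimizer $w_1$ lies in $[1,\log3]$, and
$$M_1(w_1)\ge\log2-\tfrac14\log3>0.418 .$$

Choose $R\ge4$ with $\rho\bar\theta R/\kappa\le1/100$.

- Client 2 has $(R,1)$ with probability $1-\rho$, and $(-R,0)$ otherwise.
- Client 3 has $(-2R,0)$ with probability $1-\rho$, and $(2R,1)$ otherwise.

At $w_1$, each of these clients has scores $\pm v$ for some $v\in[R,2.2R]$. A pair with equal labels costs $\ell(v)\le\ell(4)$. A pair with different labels has probability at most $\min\{\frac12,2\rho\}$ and costs
$$\ell((\gamma-\theta)v)+\theta(\gamma-\theta)v\le\log2+\theta(1-2\theta)v .$$
So both clients have risk at most $\ell(4)+\frac12\log2+4.4\rho\bar\theta R/\kappa<0.41$. It follows that $F_{\rm loc}(w_1)=M_1(w_1)$. Since $F_{\rm loc}\ge M_1$, the unique minimizer of $F_{\rm loc}$ is $w_1$.

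Take $\lambda=(0,\frac12,\frac12)$. With probability at least $1/16$, the sample $(-2R,0)$ receives weight $\gamma$ and $(R,1)$ receives weight $\theta$. The mixed label is then $\theta$, and the mixed score has absolute value $w_1R(2\gamma-\theta)\ge R/2$. By (1),
$$F_{\rm cross}(w_1)\ge\bar\theta R/32,\qquad\text{whereas}\qquad F_{\rm cross}(0)=\log2<1 .$$

If $\rho=0$ or $\kappa=\infty$, then $R$ may be arbitrarily large. If $200\le\kappa/\rho<\infty$, take $R=\kappa/(100\rho\bar\theta)$, which is at least $4$. If $\kappa/\rho<200$, the claimed factor is below one, and three copies of client 1 suffice. ∎

## B Proofs for Exactness Guarantee

Define the symmetric kernel
$$K(z,z')=\tfrac12\mathbb E\big[f(\gamma z+\theta z')+f(\theta z+\gamma z')\big]$$
and extend it bilinearly to finitely supported signed measures. Then $M(P)=K(P,P)$ and $M(\delta_z)=f(z)$. Write $\sigma(1)$ for the total mass of $\sigma$, and consider the condition
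$$K(\sigma,\sigma)\ge0\quad\text{whenever }\sigma(1)=0.\tag{2}$$
The identity
$$\sum_i\lambda_iM(P_i)-M(P_\lambda)=\sum_i\lambda_iK(P_i-P_\lambda,P_i-P_\lambda)$$
shows that (2) implies (b), and (b) clearly implies (a). It remains to prove that (a) implies (2), and that (2) is equivalent to (c).

### B.1 From Worst Mixtures to Convexity

Suppose that $\sigma(1)=0$ and $K(\sigma,\sigma)<0$. Then
$$b=\max_{s\in\mathbb R}K(\delta_0+s\sigma,\delta_0+s\sigma)$$
is finite. Choose $z$ with $f(z)>b$. A small perturbation of $\delta_z$ gives a probability measure $P$ with $M(P)>b$ whose support is $\{0,z\}\cup\operatorname{supp}\sigma$. Put
$$\tilde K(\eta,\eta')=K(\eta,\eta')-M(P)\,\eta(1)\,\eta'(1).$$
Then $\tilde K(P,P)=0$, and $\tilde K$ is negative definite on the two-dimensional space spanned by $\delta_0$ and $\sigma$.

Pick $\eta\ne0$ in this space with $\tilde K(P,\eta)=0$, and let $\tau=\eta-\eta(1)P$. The measure $\tau$ has mass zero and is supported within the support of $P$. Moreover,
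$$K(P,\tau)=\tilde K(P,\tau)=0,\qquad K(\tau,\tau)=\tilde K(\tau,\tau)=\tilde K(\eta,\eta)<0 .$$
For small $s>0$, the measures $P\pm s\tau$ are probability measures. Both have risk $M(P)+s^2K(\tau,\tau)<M(P)$, while their average is $P$. This contradicts (a).

### B.2 Mixing Laws with $\Pr(0<\theta<\frac12)>0$

If $f(z)=z^\top Qz+\text{affine}$ with $Q\succeq0$, then for $\sigma$ of mass zero,
$$K(\sigma,\sigma)=2\mathbb E[\gamma\theta]\Big(\int z\,d\sigma\Big)^{\!\top}Q\Big(\int z\,d\sigma\Big)\ge0 .$$

Conversely, assume (2). Since $\gamma+\theta=1$, condition (2) is preserved by translating $f$. It is therefore preserved by convolution with a smooth compactly supported density. It is also preserved by restriction to a line.

So first let $f$ be smooth on $\mathbb R$. Apply (2) to $\sigma=\sum_jc_j(\delta_{u_j+\varepsilon}-\delta_{u_j})/\varepsilon$ and let $\varepsilon\to0$. This shows that the kernel
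$$\partial_u\partial_vK(u,v)=\tfrac12\mathbb E\big[\gamma\theta\big(f''(\gamma u+\theta v)+f''(\theta u+\gamma v)\big)\big]$$
is positive semidefinite. Its diagonal gives $f''\ge0$.

Set $g=f''+1\ge1$ and $k=1+\partial_u\partial_vK/\mathbb E[\gamma\theta]$. Then $k$ is positive semidefinite and $k(u,u)=g(u)$. Taylor expansion gives
$$k(x+t,x-t)=g(x)+\tfrac12s\,g''(x)t^2+o(t^2),\qquad s=\frac{\mathbb E[\gamma\theta(\gamma-\theta)^2]}{\mathbb E[\gamma\theta]}\in(0,1).$$
Compare the coefficients of $t^2$ in $k(x+t,x-t)^2\le g(x+t)g(x-t)$. We get $s\,gg''\le gg''-(g')^2$. With $q=s/(1-s)>0$, this reads $gg''\ge(q+1)(g')^2$, so
$$(g^{-q})''=-q\,g^{-q-2}\big(gg''-(q+1)(g')^2\big)\le0 .$$
A positive concave function on $\mathbb R$ is constant. Hence $f''$ is a nonnegative constant.

For general $f$, each mollification is thus a convex quadratic on every line. By polarization its third derivative vanishes, so it is a convex polynomial of degree at most two. This class is closed under locally uniform limits, so it contains $f$.

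### B.3 Mixing Laws with $\theta\in\{0,\frac12\}$

The event $\theta=0$ contributes a multiple of $f(z)+f(z')$ to $K$, which vanishes on measures of mass zero. After rescaling the points, (2) says that the kernel $f(z+z')$ is conditionally positive semidefinite, that is, nonnegative on measures of mass zero. We use two classical theorems.

- *Schoenberg's theorem* (Berg et al., 1984, Chapter 3). If a symmetric real kernel $k$ is conditionally positive semidefinite, then $e^{sk}$ is positive semidefinite for all $s>0$.
- *The Bernstein–Widder theorem in $\mathbb R^m$* (Devinatz, 1955; Berg et al., 1984, Chapter 6). If $G$ is continuous and $G(z+z')$ is positive semidefinite, then $G(z)=\int e^{\langle z,\xi\rangle}\mu(d\xi)$ for a unique finite positive measure $\mu$.

Normalize $f(0)=0$. Under (2), each $e^{f/n}$ is therefore the Laplace transform of a probability measure $\mu_n$. Uniqueness gives $\mu_1=\mu_n^{*n}$, so $\mu_1$ is infinitely divisible.

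Conversely, suppose $e^f$ is the Laplace transform of an infinitely divisible law. Its $n$-th convolution root has Laplace transform $e^{f/n}$. Thus $n(e^{f(z+z')/n}-1)$ is conditionally positive semidefinite, and so is its limit $f(z+z')$. This completes the proof of Theorem 1. ∎

## C Proofs for Regression Guarantee

### C.1 Proof of Lemma 1

The case $\theta=0$ is trivial, so let $\theta>0$ and $C=1+2\theta$. Every even convex function can be written as
$$\psi(u)=\psi(0)+\int_{[0,\infty)}(|u|-s)_+\,\nu(ds)$$
with $\nu\ge0$. By scaling, monotone convergence as $s\downarrow0$, and Tonelli's theorem, it suffices to treat $\psi(u)=(|u|-1)_+$. Putting $H(U)=\mathbb E(|\gamma U+\theta U'|-1)_+$, we must prove
$$\mathbb E(|\gamma U+\theta V|-C)_++\mathbb E(|\theta U+\gamma V|-C)_+\le C\big(H(U)+H(V)\big).\tag{3}$$

Split the excess over the threshold into a bounded part and a remainder:
$$a_\pm(u)=\min\{(\pm u-1)_+,D\},\qquad r_\pm(u)=(\pm u-T)_+ .$$
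Thus $(\pm u-1)_+=a_\pm(u)+r_\pm(u)$. Let $A_\pm=\mathbb Ea_\pm(U)$ and $R_\pm=\mathbb Er_\pm(U)$, and define
$$\Phi(U)=R_++R_-+\frac\gamma2\big(A_+^2+A_-^2\big).$$
We show that the left side of (3) is at most $\Phi(U)+\Phi(V)$, and then that $\Phi\le CH$.

**Step 1: the cross terms.** For $a,a'\in[0,D]$,
$$(\gamma a+\theta a'-2\theta)_+\le\frac\gamma2aa' .$$
Indeed, the left side is convex in each variable and the right side is bilinear, so it suffices to check the four corners. Both sides equal $\theta D$ at $(D,D)$, and both vanish at the other three.

Since $u\le1+a_+(u)+r_+(u)$, it follows that
$$(\gamma u+\theta v-C)_+\le\gamma r_+(u)+\theta r_+(v)+\frac\gamma2a_+(u)a_+(v).$$
Add the same inequality with $u$ and $v$ exchanged, and take expectations. By independence, the product terms give
$$\gamma\,\mathbb Ea_+(U)\,\mathbb Ea_+(V)\le\frac\gamma2\big((\mathbb Ea_+(U))^2+(\mathbb Ea_+(V))^2\big).$$
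Repeating the argument for $-U$ and $-V$ bounds the left side of (3) by $\Phi(U)+\Phi(V)$.

**Step 2: the local terms.** Let $p_\pm=\Pr(\pm U>1)$, $p_0=\Pr(|U|\le1)$ and $q_\pm=\Pr(\pm U>T)$. Consider $W=\gamma U+\theta U'-1$ on three disjoint events.

- On $\{U>1,\ U'>1\}$, we have $W=\gamma(U-1)+\theta(U'-1)$. Its integral is $p_+(A_++R_+)$.
- On $\{U>T,\ |U'|\le1\}$, we have $W\ge\gamma r_+(U)$. Its integral is at least $\gamma p_0R_+$.
- On $\{U>T,\ U'<-1\}$, we have $W=\gamma r_+(U)-\theta(a_-(U')+r_-(U'))$. Its integral is $\gamma p_-R_+-\theta q_+(A_-+R_-)$.

For any $\tau_+\in[0,1]$ we have $W_+\ge\tau_+W$. Using this on the third event gives
$$\mathbb EW_+\ge p_+(A_++R_+)+\gamma p_0R_++\tau_+\big[\gamma p_-R_+-\theta q_+(A_-+R_-)\big].$$
Add the corresponding bound for $-U$, with a parameter $\tau_-\in[0,1]$. Since $q_\pm\le A_\pm/D\le p_\pm$, we obtain
$$H(U)\ge\frac{A_+^2+A_-^2-2\theta A_+A_-}{D}+\beta_+R_++\beta_-R_-,\tag{4}$$
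where
$$\beta_\pm=\gamma p_0+p_\pm+p_\mp(\gamma\tau_\pm-\theta\tau_\mp).$$
The first term in (4) is at least $(\gamma/D)(A_+^2+A_-^2)$, and $\gamma/D=\gamma^2/(2\theta)\ge\gamma/2$. So $\Phi(U)\le CH(U)$ will follow once we choose $\tau_\pm$ with $\beta_\pm\ge1/C$.

**Step 3: the choice of $\tau_\pm$.** We have $\gamma C=1+\theta(1-2\theta)\ge1$, which settles the case $p_0=1$. Otherwise, write $p_+=(1-p_0)p$ and $p_-=(1-p_0)q$, where $p+q=1$. By symmetry, assume $p\ge q$. Take $\tau_-=1$. Then $\beta_\pm=p_0\gamma+(1-p_0)\beta'_\pm$, with
$$\beta'_+=1-q(1+\theta-\gamma\tau_+),\qquad\beta'_-=1-p\theta(1+\tau_+).$$
It suffices to make both at least $1/C=1-2\theta/C$. Choose
$$\tau_+=\min\Big\{1,\frac2{Cp}-1\Big\},$$
which lies in $[0,1]$ because $Cp\le2$. Then $p(1+\tau_+)\le2/C$, so $\beta'_-\ge1/C$.

If $\tau_+=1$, then $\beta'_+=1-2q\theta\ge1/C$, since $q\le\frac12\le1/C$. If $q=0$, then $\beta'_+=1$. In the remaining case,
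$$\beta'_+=1-2q\Big(1-\frac\gamma{Cp}\Big),$$
and $\beta'_+\ge1/C$ is equivalent to $C\le\theta/q+\gamma/p$. By the Cauchy–Schwarz inequality,
$$\frac\theta q+\frac\gamma p\ge(\sqrt\theta+\sqrt\gamma)^2=1+2\sqrt{\theta\gamma}\ge1+2\theta=C .$$
This proves (3). ∎

### C.2 Proof of Theorem 2(a) and (b)

Fix $w$ and condition on $\theta$. Let $U_i,U_i'$ be independent residuals from client $i$, and let $U,U'$ be independent residuals from $P_\lambda$. Apply Lemma 1 to each ordered pair of clients $(i,j)$, using independent copies when $i=j$. Multiply by $\lambda_i\lambda_j/2$ and sum. This gives
$$\mathbb E\Big[\psi\Big(\frac{\gamma U+\theta U'}{1+2\theta}\Big)\,\Big|\,\theta\Big]\le G(\theta):=\sum_i\lambda_i\,\mathbb E\big[\psi(\gamma U_i+\theta U_i')\mid\theta\big].\tag{5}$$
An even convex function is nondecreasing in $|u|$. We may therefore replace $1+2\theta$ by $C$ and average over $\theta$, which proves the first claim of (a). For the second, every $w$ satisfies
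$$F^{\psi_C}_{\rm cross}(\hat w)\le F^\psi_{\rm loc}(\hat w)\le F^\psi_{\rm loc}(w)\le F^\psi_{\rm cross}(w).$$

For (b), homogeneity turns (5) into $M(P_\lambda)\le\mathbb E[(1+2\theta)^pG(\theta)]$. The formula for $G$ defines a convex function on $[0,1]$ that is symmetric about $\frac12$. Hence $G$ is nonincreasing on $[0,\frac12]$, while $(1+2\theta)^p$ is increasing. Chebyshev's correlation inequality gives
$$M(P_\lambda)\le\mathbb E[(1+2\theta)^p]\,\mathbb EG(\theta)\le\mathbb E[(1+2\theta)^p]\,F_{\rm loc}.\qquad∎$$

### C.3 Extending to Vector Labels

**Theorem 4.** *Fix $\theta\in(0,\frac12]$ and let $T=(1+\theta)/(1-\theta)$. For labels in $\mathbb R^k$, an affine head and any even convex $\psi:\mathbb R^k\to\mathbb R$,*
$$M^{\psi_T}(P_\lambda)\le\sum_i\lambda_iM^\psi(P_i).$$
*For $0<c<T$, no inequality $F^{\psi_c}_{\rm cross}\le B\,F^\psi_{\rm loc}$ holds with $B$ independent of $k$, even for two clients.*

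*Proof.* Let $U,V$ be independent residuals with means $\bar U,\bar V$, and write $J(U)=\mathbb E\psi(\gamma U+\theta U')$. By Jensen's inequality and evenness, both $\mathbb E\psi(\gamma U+\theta\bar U)$ and $\psi(-\bar U)$ are at most $J(U)$. The same holds for $V$. Now
$$\gamma U+\theta V=(\gamma U+\theta\bar U)+\theta(-\bar U)+\frac\theta\gamma(\gamma V+\theta\bar V)+\frac{\theta^2}\gamma(-\bar V).$$
The four coefficients sum to $T$. Convexity gives
$$\mathbb E\psi_T(\gamma U+\theta V)\le\gamma J(U)+\theta J(V).$$
Summing over pairs of clients with weights $\lambda_i\lambda_j$ proves the upper bound.

For sharpness, let $k=n^2$, index coordinates by pairs $(a,b)\in\{1,\dots,n\}^2$, and take $\psi(u)=(\|u\|_\infty-1)_+$. The residual of client 1 equals $T$ on a uniformly random row and $-1$ elsewhere. The residual of client 2 equals $T$ on a uniformly random column and $-1$ elsewhere.

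A local pair has norm at most $1$ unless its two rows, or its two columns, coincide. So $F^\psi_{\rm loc}=(T-1)/n$. A cross-client pair equals $T$ where the row meets the column. Taking $\lambda=(\frac12,\frac12)$ gives $F^{\psi_c}_{\rm cross}\ge\frac12(T/c-1)$. Let $n\to\infty$. ∎

## D Proofs for Classification Guarantee

Fix $w$, and let $U=h_w(X)$ denote the score. Define
$$L(P)=\mathbb E_Pf(U,Y),\qquad B(P)=\mathbb E_P|U| .$$
Both are linear in $P$.

**Lemma 2.** *For every $P$, we have $|M(P)-L(P)|\le3\bar\theta B(P)$. If $P$ is $\rho$-balanced, then $M(P)\ge\rho\bar\theta B(P)/\kappa$.*

*Proof.* For $y\in[0,1]$, the loss is $1$-Lipschitz in $u$. Also $f(u,y')-f(u,y)=(y-y')u$. Hence
$$|f(\gamma u+\theta u',\gamma y+\theta y')-f(u,y)|\le\theta|u-u'|+\theta|u|.$$
Taking expectations gives the first claim.

For the second, we may assume $\rho>0$. Let $p=P(Y=1)$, and let $U^{(1)},U^{(0)}$ be independent scores drawn conditionally on the two labels. Keep only the pairs with different labels and apply (1):
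$$M(P)\ge p(1-p)\,\mathbb E\Big[\theta\big(|\gamma U^{(1)}+\theta U^{(0)}|+|\theta U^{(1)}+\gamma U^{(0)}|\big)\Big].$$
By the triangle inequality, the sum of absolute values is at least $(1-2\theta)(|U^{(1)}|+|U^{(0)}|)$. Finally, $\mathbb E[\theta(1-2\theta)]=\bar\theta/\kappa$, and
$$p(1-p)\big(\mathbb E|U^{(1)}|+\mathbb E|U^{(0)}|\big)\ge\rho\big(p\,\mathbb E|U^{(1)}|+(1-p)\,\mathbb E|U^{(0)}|\big)=\rho B(P).\qquad∎$$

**Proof of Theorem 3(a).** By linearity and Lemma 2,
$$M(P_\lambda)\le\sum_i\lambda_i\big(L(P_i)+3\bar\theta B(P_i)\big)\le\sum_i\lambda_i\big(M(P_i)+6\bar\theta B(P_i)\big)\le\Big(1+\frac{6\kappa}\rho\Big)\sum_i\lambda_iM(P_i).$$
Maximize over $\lambda$. ∎

**Proof of Theorem 3(c).** Let $S(P)$ be the label-smoothed risk, which is linear in $P$. We have $|S-L|\le\bar\theta B$, so Lemma 2 gives $|S-M|\le4\bar\theta B$. Moreover, $S\ge\bar\theta B$ by (1). Thus
$$M(P_\lambda)\le5S(P_\lambda)\le5F_{\rm ls}.$$

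For the converse, fix $i$ and let $Q=\frac12(P_i+P_{\lambda^*})$. This mixture of clients is $(\rho_0/2)$-balanced, and $B(Q)\ge B(P_i)/2$. Lemma 2 gives $\bar\theta B(P_i)\le(4\kappa/\rho_0)F_{\rm cross}$. Therefore
$$S(P_i)\le M(P_i)+4\bar\theta B(P_i)\le(1+16\kappa/\rho_0)F_{\rm cross}.\qquad∎$$

**The value of $\kappa$ for Beta mixing.** Under $\mathrm{Beta}(\alpha,\alpha)$, the variable $b=1-2\theta$ has density proportional to $(1-b^2)^{\alpha-1}$ on $[0,1]$. Since $(1-b^2)/4\le\theta\le(1-b^2)/2$, the quantity $\kappa$ is within a factor $2$ of
$$\frac{\int_0^1(1-b^2)^\alpha\,db}{\int_0^1b(1-b^2)^\alpha\,db}=\frac{\sqrt\pi\,\Gamma(\alpha+2)}{\Gamma(\alpha+3/2)}.$$
By Stirling's formula, this is $\Theta(\sqrt{1+\alpha})$, uniformly over $\alpha>0$.
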